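\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}

\begin{document}
\title{Sharp Thresholds for Maximin Binary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Lagrangian of a regression problem with $m$ samples and $n$ binary weights. Chiprut, Globerson and Wiesel showed that the true weights are its only local maximin point if the objective is sub-quadratic and the gradient is smaller than the least Hessian eigenvalue. For Gaussian data with $m$ proportional to $n$, we remove the first hypothesis and replace the second by the exact noise threshold. The result covers a broad class of losses, including Huber's loss with no moment assumption on the noise. In least squares it also determines when semidefinite relaxation is tight, and a tuned penalty extends uniqueness up to the information-theoretic limit. Finally, when $m/n$ tends to a limit above $1/2$, the Hessian of the Lagrangian yields an algorithm with $O(mn\log n)$ operations. It matches the success probability of maximum likelihood at every level of Gaussian noise, and attains the minimax recovery threshold under contaminated Gaussian noise.
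\end{abstract}

\section{Introduction}
Fitting a linear model with weights in $\{\pm1\}$ is a basic task in multiple input multiple output (MIMO) detection and in the training of quantized predictors. One way to avoid a combinatorial search is to attach a multiplier to each constraint $w_i^2=1$ and look for a local maximin point of the Lagrangian. Up to degenerate cases, these points are the stable limits of two-timescale gradient descent-ascent (GDA) \cite{JNJ}. Chiprut, Globerson and Wiesel \cite[Theorem II.3]{CGW} proved that a binary vector $w^*$ is the only such point if the objective $f$ is sub-quadratic and
\begin{equation}\label{old}
\|\nabla f(w^*)\|_\infty<\lambda_{\min}(\nabla^2f(w^*)).
\end{equation}
Their application to Huber's loss needs a gap between the magnitudes of inliers and outliers. A related primal-dual formulation over the box is studied in \cite{Liu25}.

For least squares, the dual problem is the semidefinite relaxation (SDR). Its tightness is characterized by a matrix inequality \cite{JMO}, for which (\ref{old}) is the standard sufficient condition \cite{So}. See \cite{Lu,Jiang} for larger alphabets. Sharp results are available for other detectors. The box relaxation was analyzed in \cite{TXH}, and Hu and Lu \cite{HL} found its exact recovery threshold. The strongest algorithmic guarantee we know is due to Papailiopoulos \cite{Pap}. For square Gaussian systems with Gaussian noise, he showed that a rounded linear estimate followed by single-bit descent succeeds in $O(n^3)$ operations whenever the signal-to-noise ratio is at least $2\log n$. This is the maximum likelihood (ML) threshold to first order. Refining a rough estimate by local updates is an established strategy \cite{LYSM,NT,GZ}, and our algorithm follows it too.

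Our aim is to find the exact range of the maximin approach for Gaussian data with $m/n\to\alpha$, and then to extend that range as far as recovery is possible. We prove three kinds of results:
\begin{itemize}
\item A sharp threshold for $w^*$ to be the unique local maximin point, with no sub-quadratic assumption on $f$ (Theorem \ref{main}).
\item For least squares and every $\alpha>0$, an augmented Lagrangian that has this property up to the ML threshold (Theorem \ref{aug}).
\item For every $\alpha>1/2$, a nearly linear time algorithm that is optimal under Gaussian and contaminated Gaussian noise (Theorems \ref{alg}, \ref{ml} and \ref{minimax}).
\end{itemize}
Table \ref{tab} compares the least squares guarantees. We also correct a claim of \cite{CGW}: its hypotheses do not imply zero duality gap for non-quadratic objectives.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
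Result & Conclusion & Range & Limit on $2\sigma^2\log n/m$\\
\hline
Condition (\ref{old}) \cite{CGW,So} & unique maximin, zero gap & $\alpha>1$ & $(1-\alpha^{-1/2})^4$\\
Theorem \ref{sdr} & unique maximin, zero gap & $\alpha>1$ & $(1-1/\alpha)^2$, sharp\\
Theorem \ref{aug} & unique maximin, with penalty & $\alpha>0$ & $1$, optimal\\
\hline
Box relaxation \cite{HL} & recovery by a convex program & $\alpha>1/2$ & $1-1/(2\alpha)$\\
Single-bit descent \cite{Pap} & recovery in $O(n^3)$ & $m=n$ & $1$\\
Theorem \ref{ml} & recovery in $O(n^2\log n)$ & $\alpha>1/2$ & $1$, with the critical window\\
\hline
\end{tabular}
\caption{Binary least squares with standard Gaussian data and noise variance $\sigma^2$.}
\label{tab}
\end{table}

Section \ref{s2} sets up the problem and states the general theorems. Section \ref{s3} treats the squared loss and Section \ref{s4} treats Huber's loss. Section \ref{s5} discusses limitations. The longer proofs are in the Appendix.

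We call the elements of $\{\pm1\}^n$ vertices. The norm $\|\cdot\|$ is Euclidean or spectral, $G$ is a standard normal variable, and $\Phi$ is its distribution function. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. Limits of random quantities are in probability. Positive constants $c,C$ do not depend on $n$ and may change between uses.

\section{Convex losses with binary constraints}\label{s2}
Let $f:\R^n\to\R$ be convex and $C^1$, and $C^2$ near every vertex. Define
\[
\cL(w,z)=f(w)+\sum_iz_i(w_i^2-1),\qquad
p^*=\min_{w\in\{\pm1\}^n}f(w),\qquad d^*=\sup_z\inf_w\cL(w,z).
\]

\begin{definition}[Local maximin \cite{JNJ}]
A pair $(\bar w,\bar z)$ is a local maximin point if there is a function $\kappa$, with $\kappa(t)\to0$ as $t\to0$, such that for all small $t>0$ and all $w,z$ within distance $t$ of $\bar w,\bar z$,
\[
\min_{\|w'-\bar w\|\le\kappa(t)}\cL(w',z)\le\cL(\bar w,\bar z)\le\cL(w,\bar z).
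\]
\end{definition}

By \cite{JNJ}, such a point is stationary and has $\nabla^2_{ww}\cL\succeq0$. Conversely, for a function that is linear in $z$, a stationary point with $\nabla^2_{ww}\cL\succ0$ and invertible $\nabla^2_{wz}\cL$ is a local maximin point. Put
\[
g(w)=\diag(w)\nabla f(w),\qquad S(w)=\nabla^2f(w)-\diag(g(w)).
\]
The stationary points of $\cL$ are the pairs $(w,-g(w)/2)$ with $w$ a vertex, and we identify each pair with $w$. The set $\cM$ of local maximin points therefore satisfies
\begin{equation}\label{test}
S(w)\succ0\ \Longrightarrow\ w\in\cM\ \Longrightarrow\ S(w)\succeq0 .
\end{equation}

Let $Q_w(u)=(u-w)^T\nabla f(w)+\frac12(u-w)^T\nabla^2f(w)(u-w)$. In \cite{CGW}, $f$ is called \emph{sub-quadratic} if $f(u)<f(w)$ implies $Q_w(u)<0$. For vertices $u,w$ we have $w_i(u_i-w_i)^2=-2(u_i-w_i)$, and hence
\begin{equation}\label{taylor}
Q_w(u)=\tfrac12(u-w)^TS(w)(u-w).
\end{equation}
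This identity underlies the argument of \cite{CGW}, which gives part (a) of the following proposition with little change.

\begin{proposition}\label{det}
(a) If $f$ is sub-quadratic and $S(w^*)\succ0$ at a vertex $w^*$, then $\cM=\{w^*\}$.
(b) If $f$ is quadratic, then $p^*=d^*$ if and only if $S(w)\succeq0$ at some vertex (cf.\ \cite{JMO}).
(c) If $f$ is Lipschitz, then $d^*=\min_{[-1,1]^n}f$.
\end{proposition}

Part (c) contradicts the claim $p^*=d^*$ in \cite[Theorem II.3]{CGW}. Take $f(w)=\sqrt{1+(w-1/2)^2}$. Since $f''=f^{-3}\le1/f$, we have $Q_w(u)\le(f(u)^2-f(w)^2)/(2f(w))$, so $f$ is sub-quadratic. Condition (\ref{old}) holds at $w^*=1$, because $0<f'(1)<0.45$ and $f''(1)>0.71$. Yet $d^*=1$ and $p^*=\sqrt5/2$. We therefore treat uniqueness and the duality gap separately.

\subsection{The model}
The matrix $X\in\R^{m\times n}$ has independent standard normal entries and rows $x_j^T$, and $m/n\to\alpha\in(0,\infty)$. For a fixed vertex $w^*$, let
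\[
y_j=x_j^Tw^*+\sigma\xi_j,\qquad f(w)=\sigma^2\sum_{j=1}^m\ell\Big(\frac{y_j-x_j^Tw}{\sigma}\Big).
\]
The $\xi_j$ are independent of $X$ and are independent copies of a fixed random variable $\xi$.

The loss $\ell$ is even and convex, with $\ell(0)=0$. Its derivative $\psi$ is continuous, and is $C^1$ outside a finite set on which $\xi$ has no atom. We assume that $\psi'(0)=1$ and that $\psi'$ is nonincreasing on $[0,\infty)$. Examples are $t^2/2$, $\log\cosh t$, $\sqrt{1+t^2}-1$ and Huber's loss, for which $\psi(t)=\max(-\delta,\min(t,\delta))$. We require \emph{one} of the following:
\begin{itemize}
\item[(N1)] $\E\xi^2<\infty$;
\item[(N2)] $\ell$ is Huber's loss.
\end{itemize}
The noise need not be symmetric or centered. Almost surely, $f$ is $C^2$ near every vertex. Define
\[
a=\E\psi'(\xi),\qquad b=\E\psi(\xi)^2,
\]
and assume that both are positive. Except in Theorem \ref{ml}, the noise level satisfies
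\begin{equation}\label{scale}
\sigma\to\infty,\qquad \sigma\sqrt{2b\log n/m}\to\gamma\in[0,\infty).
\end{equation}
The entries of $Xw^*$ are of order $\sqrt n$, and all our transitions occur at $\sigma$ of order $\sqrt{n/\log n}$.

For $\theta>0$, let $\tau_\theta$ be the unique positive solution of
\begin{equation}\label{tau}
\frac\theta\tau+\E\frac{\psi'(\xi)}{\tau+\psi'(\xi)/\alpha}=1 .
\end{equation}
This is the Marchenko--Pastur equation \cite{SB} for the Hessian at $w^*$. The solution increases strictly with $\theta$, and we set $\tau_0=\lim_{\theta\downarrow0}\tau_\theta$. We have $\tau_0>0$ exactly when $\alpha\PP(\psi'(\xi)>0)>1$, and then $\tau_0$ solves (\ref{tau}) with $\theta=0$. In all cases $\tau_0<a$.

\subsection{Main results}
\begin{theorem}[Sharp maximin threshold]\label{main}
The following hold w.h.p.
\begin{itemize}
\item[(a)] If $\gamma<\tau_0$, then $w^*$ is the unique local maximin point.
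\item[(b)] If $\gamma>\tau_0$, then $w^*$ is not a local maximin point.
\item[(c)] If $\gamma<a$, then no other vertex is a local maximin point. In particular, $\cM=\emptyset$ for $\tau_0<\gamma<a$.
\end{itemize}
\end{theorem}

Condition (\ref{old}) is conservative because only a few entries of the gradient are large. On any small set of coordinates, the inverse Hessian is close to a multiple of the identity. The relevant quantity is thus the harmonic mean of the Hessian eigenvalues, which is about $m\tau_0$, rather than their minimum.

The proof of (c) shows that near $w^*$, the negative diagonal entries of $S(w)$ locate most of the errors in $w$. This suggests the following algorithm, which we call FLIP.
\begin{enumerate}
\item Starting from $0$, take $\lceil\log n\rceil$ projected gradient steps for $f$ on $[-1,1]^n$ with step size $1/\Lambda$, where $\Lambda=4(\sqrt m+\sqrt n)^2$. Round the result to a nearest vertex $w$.
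\item Repeat $\lceil\log_2n\rceil+1$ times: simultaneously change the sign of every $w_i$ with $S_{ii}(w)<0$.
\end{enumerate}
Only the diagonal of $S$ is needed, so FLIP uses $O(mn\log n)$ arithmetic operations and evaluations of $\psi$ and $\psi'$.

\begin{theorem}[Efficient recovery]\label{alg}
(a) If $\alpha>1/2$ and $0<\gamma<a$, then w.h.p.\ $w^*$ is the unique binary minimizer of $f$ and FLIP returns it.
(b) If $\gamma>a$, then w.h.p.\ $w^*$ is not a binary minimizer. If moreover $\xi$ has density proportional to $e^{-\ell}$ and $w^*$ is uniformly random, then every estimator fails w.h.p.\ to recover $w^*$.
\end{theorem}

\section{Binary Linear Regression}\label{s3}
Let $f(w)=\frac12\|Xw-y\|^2$ and $\E\xi^2=1$. Then $a=b=1$ and $\tau_0=(1-1/\alpha)_+$. In this case the threshold also governs the tightness of SDR, even at noise levels where the minimizer differs from $w^*$.

\begin{theorem}[Duality gap]\label{sdr}
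If $\gamma<1-1/\alpha$, then w.h.p.\ $p^*=d^*$ and $\cM=\{w^*\}$. If $\gamma>(1-1/\alpha)_+$, then w.h.p.\ $p^*>d^*$ and $\cM=\emptyset$.
\end{theorem}

The first statement extends to all smaller $\sigma$, since $S(w^*)$ is affine in $\sigma$ and positive definite at $\sigma=0$. By comparison, the threshold of (\ref{old}) is $\gamma=(1-\alpha^{-1/2})^2$. For $m=2n$, the ratio used in the synthetic experiments of \cite{CGW}, the admissible noise variance grows by a factor of about $34$.

The remaining distance to $\gamma=1$ can be closed by an augmented Lagrangian \cite{Hes}. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. With $R=m^2/\sqrt{\log n}$, define
\[
\cL_\theta(w,z)=\cL(w,z)+\frac{\theta m}8\,\chi\Big(\frac{f(w)}R\Big)\sum_i(w_i^2-1)^2 .
\]
The cutoff $\chi$ removes the penalty where the fit is poor. No knowledge of $\sigma$ is used.

\begin{theorem}[Uniqueness up to the ML threshold]\label{aug}
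Let $\alpha>0$ and $\theta=1/(1+\alpha)$. For every $\gamma<1$, w.h.p.\ $w^*$ is the unique local maximin point of $\cL_\theta$. If $\alpha\ge2.6$, the same holds with $\chi\equiv1$. For any other fixed $\theta>0$, the conclusion fails for some $\gamma<1$.
\end{theorem}

By Theorem \ref{alg}(b), no formulation can single out $w^*$ under Gaussian noise with $\gamma>1$. The penalty restores the curvature that one coordinate loses when the others adjust to it, much like the reaction term in \cite{TAP}. A smaller penalty loses $w^*$, and a larger one creates a spurious point next to it.

For Gaussian noise we can analyze FLIP at every noise level, including the critical window around $\gamma=1$.

\begin{theorem}[Matching maximum likelihood]\label{ml}
Let $\xi$ be standard normal, let $\alpha>1/2$, and let $\sigma=\sigma_n>0$ be any sequence. Put $P_n=\exp(-n\Phi(-\sqrt m/\sigma))$. Then FLIP returns $w^*$ with probability at least $P_n-o(1)$. If $w^*$ is uniformly random, no estimator succeeds with probability greater than $P_n+o(1)$.
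\end{theorem}

Note that $P_n\to1$ whenever $m/\sigma^2-2\log n+\log\log n\to\infty$. This includes the range $m=n$, $m/\sigma^2\ge2\log n$ of \cite{Pap}. A limit law of the same form, at a smaller noise level, holds for the box relaxation \cite{HL}.

\section{Binary Robust Linear Regression}\label{s4}
For Huber's loss, $a=\PP(|\xi|<\delta)$ is the fraction of inliers, $b=\E\min(\xi^2,\delta^2)$, and (\ref{tau}) gives $\tau_0=(a-1/\alpha)_+$.

\begin{theorem}[Robust regression]\label{huber}
Let $\xi$ have any law with $a,b>0$ and no atom at $\pm\delta$. If $\gamma<a-1/\alpha$, then w.h.p.\ $\cM=\{w^*\}$. If $\gamma>(a-1/\alpha)_+$, then w.h.p.\ $w^*\notin\cM$. For every $\gamma$, w.h.p.\ $p^*>d^*$.
\end{theorem}
\begin{proof}
The first two claims are Theorem \ref{main} under (N2). If $p^*=d^*$, then by Proposition \ref{det}(c) some vertex $w$ minimizes $f$ over the box, so $g(w)$ has no positive entry. Lemma \ref{pos} in the Appendix rules this out.
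\end{proof}

The noise may be Cauchy, no gap between inliers and outliers is needed, and the outliers may be a majority. The threshold of (\ref{old}) in this model is $\gamma=(\sqrt a-\alpha^{-1/2})_+^2$.

Combining Theorem \ref{alg} with Huber's least favorable distribution \cite{Hub} gives the exact cost of contamination. Fix $\varepsilon\in(0,1)$. Choose $\delta$ so that $\pi_0=(1-\varepsilon)e^{-\ell}/\sqrt{2\pi}$ is a probability density, and put $\mathcal I=(1-\varepsilon)\PP(|G|<\delta)$.

\begin{theorem}[Minimax recovery]\label{minimax}
Let $\alpha>1/2$ and $m/(\sigma^2\log n)\to\beta\in(0,\infty)$. Let $\xi\sim(1-\varepsilon)\mathcal N(0,1)+\varepsilon\mu$, where the unknown law $\mu$ has no atom at $\pm\delta$. If $\beta>2/\mathcal I$, then for every $\mu$, FLIP returns $w^*$ w.h.p. If $\beta<2/\mathcal I$, then for some $\mu$, every estimator fails w.h.p.\ to recover a uniformly random $w^*$.
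\end{theorem}
\begin{proof}
Every $\mu$ gives $a\ge\mathcal I$ and $b\le(1-\varepsilon)\E\psi(G)^2+\varepsilon\delta^2$. Since $\ell(t)\le t^2/2$ with equality on $[-\delta,\delta]$, the law $\pi_0$ belongs to the class and attains both bounds. Under $\pi_0$, integration by parts gives $b=a=\mathcal I$. Hence $\gamma^2/a^2=2b/(\beta a^2)\le2/(\beta\mathcal I)$, with equality for $\pi_0$. Now apply Theorem \ref{alg}.
\end{proof}

\section{Discussion}\label{s5}
As the noise grows, the plain Lagrangian loses its correct local maximin point before it acquires any wrong one. In least squares, one specific penalty postpones this loss to the point where recovery becomes impossible. For all the losses considered, the diagonal of the Hessian continues to identify errors beyond $\tau_0$.

The results are asymptotic and use Gaussian data. For non-quadratic losses they assume that $\sigma\to\infty$, that the loss is scaled by $\sigma$, and that the noise law is fixed. Uniqueness of a local maximin point restricts the stable limits of GDA, but we do not prove that GDA converges. In particular, Theorem \ref{aug} gives no efficient algorithm for $\alpha\le1/2$. Global convergence of GDA and an analogue of Theorem \ref{aug} for robust losses are left open.

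\appendix
We use standard concentration inequalities, net arguments and bounds on the singular values of Gaussian matrices \cite{Ver}. In particular, $\|X\|^2\le\Lambda\le Cm$ w.h.p.

\section*{Proof for Proposition \ref{det}}
(a) We have $w^*\in\cM$ by (\ref{test}). Let $u\ne w^*$ be a vertex. By (\ref{taylor}), $Q_{w^*}>0$ in a neighborhood of $u$, so $f\ge f(w^*)$ there. If $f(u)=f(w^*)$, then $u$ is a local, and hence global, minimizer of $f$. Then $f$ is constant between $u$ and $w^*$, which gives the contradiction $Q_{w^*}(u)=0$. Thus $f(u)>f(w^*)$, so $Q_u(w^*)<0$ and $S(u)\not\succeq0$.

(b) If $S(w)\succeq0$, then $\cL(\cdot,-g(w)/2)$ is convex and is minimized at $w$, so $d^*\ge f(w)\ge p^*\ge d^*$. For the converse, the dual function is upper semicontinuous, is at most $f(0)-\sum_iz_i$, and is finite only if $2z_i\ge-(\nabla^2f)_{ii}$ for all $i$. It therefore attains its supremum at some $z$. If $p^*=d^*$, a binary minimizer $w$ also minimizes $\cL(\cdot,z)$. This forces $z=-g(w)/2$ and $S(w)\succeq0$.

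(c) If some $z_i<0$, then $\inf_w\cL(w,z)=-\infty$. The supremum over $z\ge0$ is the dual of the convex problem with constraints $w_i^2\le1$, for which Slater's condition holds. \qed

\section*{Proof for Theorem \ref{main}}
We treat $w^*$ first, then the vertices near it, and then the distant ones. Put $q=g(w^*)/m$. Given the noise, the $q_i$ are independent $\mathcal N(0,\nu^2)$ variables, where
\[
\nu^2=\frac{\sigma^2}{m^2}\sum_j\psi(\xi_j)^2=(b+o(1))\frac{\sigma^2}m .
\]
Write $\bar q_J=|J|^{-1}\sum_{i\in J}q_i$. Then $\max_iq_i\to\gamma$, and w.h.p.
\begin{equation}\label{q}
\|q\|\le C\sigma=o(\sqrt n),\qquad \bar q_J\le2\nu\sqrt{\log(en/|J|)}\quad\text{for all }J\ne\emptyset .
\end{equation}
Indeed, by a union bound the last inequality fails with probability at most $\sum_{j=1}^n(en/j)^{-j}=o(1)$.

\begin{lemma}[Diagonal perturbations]\label{diag}
Let $A$ be a random symmetric $n\times n$ matrix whose law is invariant under orthogonal conjugation. Suppose that its spectrum lies in $[c,C]$ w.h.p.\ and that $n^{-1}\tr A^{-1}\to1/\tau$. Fix $\zeta\in(0,\tau)$ and $\eta_n\to0$. Then w.h.p., simultaneously for all $v$ with $\|v\|\le\eta_n\sqrt n$,
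\[
\max_iv_i\le\tau-\zeta\ \Longrightarrow\ A\succ\diag(v),\qquad
\max_iv_i\ge\tau+\zeta\ \Longrightarrow\ A\not\succeq\diag(v).
\]
\end{lemma}
\begin{proof}
We may assume $\eta_nn\ge1$. Condition on the spectrum and let $B=A^{-1}$. For a fixed unit vector $u$, concentration on the sphere gives $\PP(|u^TBu-n^{-1}\tr B|>t)\le2e^{-cnt^2}$. For each $J$ with $|J|\le\eta_nn$, take a $1/4$-net of the unit sphere of $\R^J$ with at most $9^{|J|}$ points. These nets contain $e^{o(n)}$ points in total, so
\[
\max_{1\le|J|\le\eta_nn}\|B_{JJ}-I/\tau\|\to0 .
\]
Suppose that $\max_iv_i\le\tau-\zeta$. The set $J=\{i:v_i>\sqrt{\eta_n}\}$ has at most $\eta_nn$ elements. Every $u\ne0$ satisfies $\|u_J\|^2\le\|B_{JJ}\|\,u^TAu$, and thus
\[
u^T\diag(v)u\le\big[(\tau-\zeta)\|B_{JJ}\|+\sqrt{\eta_n}\|B\|\big]u^TAu<u^TAu .
\]

For the second claim, the vector $(B_{li})_{l\ne i}$ is rotation invariant and has norm at most $\|B\|$. A uniform unit vector $u\in\R^{n-1}$ has $\E\|u\|_4^4\le3/n$. Since $\|\cdot\|_4$ is $1$-Lipschitz, $\PP(\|u\|_4>3n^{-1/4})\le2e^{-c\sqrt n}$. Hence w.h.p.\ $\sum_{l\ne i}B_{li}^4\le C/n$ for all $i$. If $v_i\ge\tau+\zeta$ and $u$ is the $i$th column of $B$, then
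\[
u^T(A-\diag(v))u\le B_{ii}-v_iB_{ii}^2+C\|v\|/\sqrt n\le-\zeta/\tau^2+o(1).\qedhere
\]
\end{proof}

The lemma is uniform in $v$, so $v$ may depend on $A$. We apply it to
\[
A_\theta=\frac1m\nabla^2f(w^*)+\theta I=\frac1m\sum_j\psi'(\xi_j)x_jx_j^T+\theta I .
\]
For $\theta>0$ the spectrum lies in $[\theta,C]$ w.h.p., and the Marchenko--Pastur theorem \cite{SB} states that $n^{-1}\tr A_\theta^{-1}\to1/\tau_\theta$. If $\tau_0>0$, choose $t>0$ with $\alpha\PP(\psi'(\xi)\ge t)>1$. The rows with $\psi'(\xi_j)\ge t$ form a Gaussian matrix whose limiting aspect ratio exceeds one, so $\lambda_{\min}(A_0)\ge c$ w.h.p. Letting $\theta\downarrow0$ shows that the lemma then applies to $A_0$ with $\tau=\tau_0$.

For a vertex $w\ne w^*$ we use the notation
\[
h=w-w^*,\quad T=\{i:h_i\ne0\},\quad k=|T|,\quad s=\frac{2\sqrt k}\sigma,\quad G_j=\frac{x_j^Th}{\|h\|},\quad r_j=\xi_j-sG_j .
\]
The $G_j$ are independent standard normal variables, and
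\[
\nabla f(w)=-\sigma\sum_j\psi(r_j)x_j,\qquad\nabla^2f(w)=\sum_j\psi'(r_j)x_jx_j^T,\qquad\sum_{i\in T}g_i(w)=\tfrac12h^T\nabla f(w).
\]
Let $a(s)=\E\psi'(\xi-sG)$, with $G$ independent of $\xi$. This function is continuous and positive on $[0,\infty)$, and $a(0)=a$.

\begin{lemma}[Nearby vertices]\label{near}
Fix $K>0$. Uniformly over vertices with $1\le k\le K\sigma^2$ and sets $J\subseteq\{1,\dots,n\}$ with $|J|=\lceil k/2\rceil$,
\begin{align}
\frac1{m|J|}\sum_{i\in J}w_iw_i^*S_{ii}(w)&=a(s)-\bar q_J+o(1),\label{n1}\\
\frac{f(w)-f(w^*)}{2mk}&=\int_0^12t\,a(ts)\,dt-\bar q_T+o(1).\label{n2}
\end{align}
If $\gamma<a$, then w.h.p.\ every such vertex has $f(w)>f(w^*)$ and has fewer than $k/2$ indices $i$ with $w_iw_i^*S_{ii}(w)\le0$.
\end{lemma}
\begin{proof}
The left sides equal $m^{-1}\sum_jZ_j-\bar q_J$ and $m^{-1}\sum_jY_j-\bar q_T$, where
\begin{align*}
Z_j&=\frac1{|J|}\sum_{i\in J}\Big(w_iw_i^*\psi'(r_j)x_{ji}^2-\sigma[\psi(\xi_j)-\psi(r_j)]w_i^*x_{ji}\Big),\\
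Y_j&=\frac2s\int_0^1[\psi(\xi_j)-\psi(\xi_j-tsG_j)]G_j\,dt .
\end{align*}
Since $0\le\psi'\le1$, we have $0\le Y_j\le G_j^2$ and
\[
|Z_j|\le\frac1{|J|}\sum_{i\in J}x_{ji}^2+|G_j|\,\Big|\frac{2\sqrt k}{|J|}\sum_{i\in J}w_i^*x_{ji}\Big| .
\]
The last Gaussian variable has variance at most $8$. Thus both sequences are i.i.d.\ with sub-exponential norms bounded by an absolute constant. There are $e^{o(n)}$ pairs $(T,J)$ because $\sigma^2=o(n)$. By Bernstein's inequality, both averages are uniformly within $o(1)$ of their means.

Gaussian integration by parts gives $\E Y_j=\int_0^12t\,a(ts)\,dt$ and
\[
\E\big[\sigma(\psi(\xi_j)-\psi(r_j))w_i^*x_{ji}\big]=w_i^*h_i\,a(s)=(w_iw_i^*-1)a(s).
\]
Also $\E[x_{ji}^2\mid G_j]=1+\mathbf 1_{i\in T}(G_j^2-1)/k$. Therefore
\[
\E Z_j=a(s)-\frac{|J\cap T|}{k|J|}\,\E[\psi'(\xi-sG)(G^2-1)].
\]
If $k\ge\sigma$, the last term is at most $2/\sigma$ in absolute value. If $k<\sigma$, then $s\le2/\sqrt\sigma\to0$, and the expectation tends to $a\,\E(G^2-1)=0$ by dominated convergence. This proves (\ref{n1}) and (\ref{n2}).

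Now let $\gamma<a$, and choose $s_0>0$ with $a(s)>(a+\gamma)/2$ on $[0,s_0]$. For $s\le s_0$, both right sides are at least $(a-\gamma)/2-o(1)$. For $s_0<s\le2\sqrt K$, the sets $J$ and $T$ have at least $s_0^2\sigma^2/8$ elements. By (\ref{q}), $\bar q_J$ and $\bar q_T$ are then at most $C\sqrt{(\sigma^2/n)\log(Cn/\sigma^2)}=o(1)$, while $a(\cdot)$ is bounded away from zero on $[0,2\sqrt K]$. So (\ref{n1}) and (\ref{n2}) are positive in both cases. If $k/2$ or more indices had $w_iw_i^*S_{ii}(w)\le0$, choosing $J$ among them would contradict this.
\end{proof}

\begin{lemma}[Few small residuals]\label{small}
For every $\eta>0$ there is $c>0$ such that w.h.p., for every vertex $w\ne w^*$, at most $\eta m$ indices have $|r_j|\le cs$ and at most $\eta m$ have $|G_j|\le c$.
\end{lemma}
\begin{proof}
Given the noise, each of the two families consists of independent events of probability at most $c$. A union bound over vertices and sets of rows gives failure probability at most $2^{n+m+1}c^{\eta m}$, which tends to zero for small $c$.
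\end{proof}

\begin{lemma}[Many positive entries]\label{pos}
For Huber's loss there is $c_0>0$ such that w.h.p., at every vertex $w$, the number $n_+(w)$ of positive entries of $g(w)$ is at least $c_0n$.
\end{lemma}
\begin{proof}
At $w^*$ this follows from the law of $q$. Let $1\le k\le n/100$. Given the noise and the columns of $X$ in $T$, the entries $g_i(w)$ with $i\notin T$ are independent, centered, nondegenerate Gaussians. Hoeffding's inequality gives $\PP(n_+(w)\le n/4)\le e^{-0.12n}$. There are at most $(100e)^{n/100}\le e^{0.06n}$ such vertices, so a union bound applies.

If $k>n/100$, then $s\ge s_n:=\sqrt n/(5\sigma)\to\infty$. We have
\[
\sum_{i\in T}g_i(w)=\sigma\sqrt k\sum_j\psi(sG_j-\xi_j)G_j .
\]
Each summand on the right is at least $-\delta|G_j|$. It equals $\delta|G_j|$ unless $|\xi_j|>\sqrt{s_n}$ or $|G_j|\le(\sqrt{s_n}+\delta)/s_n$. There are $o(m)$ indices of the first kind, and $\sum_jG_j^2\le\|X\|^2\le Cm$. So the exceptional indices contribute $o(m)$ to $\sum_j|G_j|$, uniformly in $w$. By Lemma \ref{small}, $\sum_j|G_j|\ge cm$. Hence
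\[
c\,\sigma m\sqrt n\le\sum_{i\in T}g_i(w)\le\sqrt{n_+(w)}\,\|g(w)\|\le\sqrt{n_+(w)}\,\sigma\delta\sqrt m\,\|X\|,
\]
which gives $n_+(w)\ge c_0n$.
\end{proof}

\begin{lemma}[Distant vertices]\label{far}
There is $K$ such that w.h.p.\ every vertex with $S(w)\succeq0$ has $k\le K\sigma^2$.
\end{lemma}
\begin{proof}
We must bound $s$. Assume (N1), and let $\omega(t)=\psi(t)/t$ with $\omega(0)=1$. Monotonicity of $\psi'$ gives $\psi'\le\omega\le1$. By (\ref{taylor}),
\[
0\le\frac{h^TS(w)h}{\sigma^2}=\sum_j\big[\psi'(r_j)(\xi_j-r_j)^2+2\psi(r_j)(\xi_j-r_j)\big]\le\sum_j\omega(r_j)(\xi_j^2-r_j^2).
\]
Thus $\sum_jr_j\psi(r_j)\le\sum_j\xi_j^2\le Cm$. Lemma \ref{small} with $\eta=1/2$ yields $cs\,\psi(cs)\le2C$, so $s$ is bounded.

Assume (N2). If $S(w)\succeq0$, the principal submatrix of $\nabla^2f(w)$ on $\{i:g_i(w)>0\}$ is positive definite. Hence
\[
c_0n\le n_+(w)\le\operatorname{rank}\nabla^2f(w)\le|\{j:|r_j|\le\delta\}|.
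\]
Lemma \ref{small} with $\eta=c_0/(2\alpha)$ now forces $cs<\delta$.
\end{proof}

We can now prove the theorem. Let $\gamma<a$ and let $w\ne w^*$ be a vertex with $S(w)\succeq0$. By Lemmas \ref{far} and \ref{near}, some $i\in T$ has $w_iw_i^*S_{ii}(w)>0$, that is, $S_{ii}(w)<0$. This contradiction proves (c).

Next, $S(w^*)/m=A_0-\diag(q)$. If $\gamma<\tau_0$, Lemma \ref{diag} gives $S(w^*)\succ0$, which together with (c) proves (a). If $\gamma>\tau_0$, choose $\theta>0$ with $\tau_\theta<\gamma$. Then $A_\theta\not\succeq\diag(q)$, so $S(w^*)\not\succeq0$, which proves (b). \qed

\section*{Proof for Theorem \ref{alg}}
Let $V$ be the set of unit vectors $v$ with $w_i^*v_i\le0$ for all $i$. It contains every direction from $w^*$ into the box, and its Gaussian width is at most $\sqrt{n/2}$. For a fixed set $U$ of rows, Gordon's theorem \cite{Gor} gives
\[
\PP\Big(\min_{v\in V}\|X_Uv\|\le\sqrt{|U|-1}-\sqrt{n/2}-t\Big)\le e^{-t^2/2}.
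\]
Let $\alpha>1/2$. Take $t$ to be a small multiple of $\sqrt m$, and apply a union bound over the at most $(e/\eta)^{\eta m}$ sets with $|U|\ge(1-\eta)m$. For small constants $\eta,c_1>0$ we obtain, w.h.p.,
\begin{equation}\label{gordon}
\|X_Uv\|>c_1\sqrt m\quad\text{for all }v\in V\text{ and }|U|\ge(1-\eta)m .
\end{equation}
In particular, each $v\in V$ has $|x_j^Tv|>c_1$ for more than $\eta m$ indices $j$.

\begin{lemma}[Localization in the box]\label{box}
Let $\alpha>1/2$. For every $C_0>0$ there is $K$ such that w.h.p.\ every $w\in[-1,1]^n$ with $f(w)\le f(w^*)+C_0m\sigma^2$ has $\|w-w^*\|\le K\sigma$.
\end{lemma}
\begin{proof}
Since $b<\infty$, we can fix $M$ so that w.h.p.\ the set $W=\{j:|\xi_j|>M\}$ satisfies
\[
|W|\le\frac{\eta m}2,\qquad\|X\|\Big(\sum_{j\in W}\psi(\xi_j)^2\Big)^{1/2}\le\frac{\eta c_1\psi(1)m}4 .
\]
Let $v\in V$ and $c_1K>M+1$. For $j\in W$, convexity gives $\ell(\xi_j-Kx_j^Tv)-\ell(\xi_j)\ge-K|\psi(\xi_j)||x_j^Tv|$. For $j\notin W$, we use $\ell(\xi_j)\le\ell(M)$ and $\ell(t)\ge\psi(1)(|t|-1)_+$. At least $\eta m/2$ of these indices have $|x_j^Tv|>c_1$. Summing,
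\[
\frac{f(w^*+K\sigma v)-f(w^*)}{m\sigma^2}\ge\frac{\eta\psi(1)}2(c_1K-M-1)-\ell(M)-\frac{\eta\psi(1)}4c_1K .
\]
For large $K$ this exceeds $C_0$. By convexity the same holds farther along each ray.
\end{proof}

(a) The gradient of $f$ is $\Lambda$-Lipschitz w.h.p. After $N$ projected gradient steps from $0$, the objective is within $\Lambda n/(2N)$ of its minimum over the box \cite[Theorem 3.1]{BT}. So the point $\hat w$ reached before rounding satisfies
\begin{equation}\label{pg}
f(\hat w)\le f(w^*)+Cmn/\log n .
\end{equation}
Since $\gamma>0$, we have $n/\log n\le C\sigma^2$, and Lemma \ref{box} applies. The rounded vertex has at most $\|\hat w-w^*\|^2\le K^2\sigma^2$ errors.

After a round of flips, coordinate $i$ is correct whenever $w_iw_i^*S_{ii}(w)>0$ held before it. By Lemma \ref{near}, each round more than halves a nonzero number of errors. The lemma holds for all nearby vertices at once, so the dependence of the iterates on the data is harmless. The vertex $w^*$ is a fixed point, because Bernstein's inequality gives $\min_iS_{ii}(w^*)/m\to a-\gamma>0$. Thus FLIP returns $w^*$. By Lemma \ref{box}, every binary minimizer has $k\le K^2\sigma^2$, so it equals $w^*$ by Lemma \ref{near}.

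(b) Flip the coordinate of $w^*$ that maximizes $q_i$. The right side of (\ref{n2}) tends to $a-\gamma<0$. If the noise density is proportional to $e^{-\ell}$, then minimizing $f$ over the vertices is the ML rule, which maximizes the success probability under a uniform prior. \qed

\section*{Proof for Theorem \ref{sdr}}
For $\gamma<\tau_0$ we have shown that $S(w^*)\succ0$, and Proposition \ref{det} applies. For $\gamma>\tau_0$ we have shown that $S(w^*)\not\succeq0$. By (\ref{test}) and Proposition \ref{det}(b), it remains to exclude $S(w)\succeq0$ at the other vertices. For the squared loss,
\begin{equation}\label{lip}
\|\nabla f(w)-\nabla f(w^*)\|\le Cm\sqrt k,\qquad\|g(w)\|/m\le C(\sigma+\sqrt k).
\end{equation}
Fix $\tau_0<t_1<t_2<\min(\gamma,1)$. Let $N=|\{i:q_i>t_1\}|$ and $D(t)=\sum_i(q_i-t)_+$. Gaussian tail estimates, with Chebyshev's and Markov's inequalities, give
\[
N=n^{1-t_1^2/\gamma^2+o(1)},\qquad D(t_2)\le n^{1-t_2^2/\gamma^2+o(1)}.
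\]
Suppose that $w\ne w^*$ and $S(w)\succeq0$. Then $k\le K\sigma^2$ by Lemma \ref{far}. Taking $J\subseteq T$ in (\ref{n1}) gives $1-o(1)\le\bar q_J\le t_2+2D(t_2)/k$. Hence $k=o(N)$. By (\ref{lip}), some $i\notin T$ with $q_i>t_1$ satisfies $(g_i(w)/m-q_i)^2\le Ck/(N-k)=o(1)$. Choose $\theta>0$ with $\tau_\theta<t_1$. Lemma \ref{diag} with $v=g(w)/m$ gives $S(w)+\theta mI\not\succeq0$, a contradiction. \qed

\section*{Proof for Theorem \ref{aug}}
The penalty and its gradient vanish at the vertices. So $\cL_\theta$ has the same stationary points as $\cL$, and (\ref{test}) holds with $S(w)+\theta m\chi(f(w)/R)I$ in place of $S(w)$. For $\theta=1/(1+\alpha)$, equation (\ref{tau}) gives $\tau_\theta=1$. W.h.p.\ $f(w^*)\le Cm^2/\log n<R$, so $w^*$ is a local maximin point by Lemma \ref{diag}.

Suppose that $w\ne w^*$ is another one. We first show that
\begin{equation}\label{loc}
k\le Cn/\sqrt{\log n}.
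\end{equation}
Consider the version with the cutoff. If $f(w)\ge2R$, then $S(w)\succeq0$, and (\ref{taylor}) gives the contradiction $f(w)\le f(w^*)<R$. Hence $\sigma^2\sum_jr_j^2<4R$. Lemma \ref{small} bounds the left side below by $cmk$, which proves (\ref{loc}).

Now let $\chi\equiv1$ and $\alpha\ge2.6$. For fixed $h$ and $0<t<1$, the Chernoff bound is
\[
\PP(\|Xh\|^2\le tm\|h\|^2)\le e^{-m(t-1-\log t)/2}.
\]
At $t=\theta$, the limiting exponent per coordinate is $\frac\alpha2\big(\log(1+\alpha)-\frac\alpha{1+\alpha}\big)$. It increases with $\alpha$ and exceeds $0.72>\log2$ at $\alpha=2.6$. So for some $t>\theta$, w.h.p.\ $\|Xh\|^2\ge tm\|h\|^2$ at all vertices. Therefore
\[
0\le h^T(S(w)+\theta mI)h=\theta m\|h\|^2-\|Xh\|^2-2h^T\nabla f(w^*)\le-(t-\theta)m\|h\|^2+2m\|h\|\|q\|.
\]
This gives $\|h\|\le C\sigma$, and (\ref{loc}) follows.

There are $e^{o(n)}$ vertices satisfying (\ref{loc}), so $\|Xh\|^2=(4+o(1))mk$ uniformly over them. Hence
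\[
\max_i\frac{g_i(w)}m\ge\frac{h^T\nabla f(w)}{2mk}=\frac{\|Xh\|^2}{2mk}-\bar q_T\ge2-\gamma-o(1).
\]
Since $2-\gamma>1=\tau_\theta$, Lemma \ref{diag} and (\ref{lip}) give $S(w)+\theta mI\not\succeq0$. As $\chi\le1$, this is a contradiction.

For any other $\theta>0$ we have $\tau_\theta\ne1$. If $\tau_\theta<\gamma<1$, Lemma \ref{diag} excludes $w^*$. If $\tau_\theta>1$, take $(2-\tau_\theta)_+<\gamma<1$, and obtain $w$ from $w^*$ by flipping the coordinate $i$ that maximizes $q_i$. The entries of $X^TX/m-I$ are uniformly $o(1)$. So $g_i(w)/m\to2-\gamma$, and $g_l(w)/m\le\gamma+o(1)$ for $l\ne i$. Also $f(w)\le f(w^*)+Cm<R$. By Lemma \ref{diag}, $w$ is a spurious local maximin point. \qed

\section*{Proof for Theorem \ref{ml}}
Put $\rho=m/\sigma^2$ and $H=X^TX$. W.h.p.\ all entries of $H-mI$ are at most $n^{0.55}$ in absolute value, and $\nu^{-2}=\rho(1+O(n^{-0.4}))$. For every vertex with $0\le k\le n^{0.1}$,
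\begin{equation}\label{fine}
w_iw_i^*S_{ii}(w)=H_{ii}-mq_i-w_i^*\sum_{l\ne i}H_{il}h_l=m(1-q_i)+O(n^{0.65}).
\end{equation}
By (\ref{taylor}), flipping coordinate $i$ of $w^*$ changes $f$ by $2S_{ii}(w^*)$. So ML fails if some $S_{ii}(w^*)$ is negative. Since ML is optimal under a uniform prior, it suffices to prove the upper bound for ML. Passing to subsequences, we may treat two cases separately.

If $\rho\le1.9\log n$, then $P_n\to0$ and w.h.p.\ $\max_iq_i>1.02$. By (\ref{fine}), ML fails w.h.p., and both claims hold.

Let $\rho>1.9\log n$, so that w.h.p.\ $\nu^{-2}\ge1.89\log n$. The conditional mean of $D(0.98)=\sum_i(q_i-0.98)_+$ is then at most $n^{0.093}$. The conditional density of $q_i$ on $[0.99,\infty)$ is at most $n^{-0.92}$ for large $n$. Hence w.h.p.
\begin{equation}\label{gap}
D(0.98)\le n^{0.095},\qquad\min_i|q_i-1|>n^{-0.3}.
\end{equation}
Since $f(w^*)\le Cmn/\log n$, inequality (\ref{pg}) gives $\|X(\hat w-w^*)\|^2\le Cmn/\log n$. By (\ref{gordon}), the rounded vertex has $k\le Cn/\log n$.

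For the squared loss, the variables $Z_j$ in Lemma \ref{near} involve neither $\sigma$ nor the noise, and they have mean exactly $1$. So (\ref{n1}) holds with $a(s)=1$ for all $1\le k\le Cn/\log n$, whatever the value of $\sigma$. If $k>n^{0.1}$, then $\bar q_J\le0.98+2D(0.98)/k=0.98+o(1)$. Each round therefore halves the number of errors until $k\le n^{0.1}$.

From then on, (\ref{fine}) and (\ref{gap}) show that $w_iw_i^*S_{ii}(w)$ has the sign of $1-q_i$. If $\max_iq_i<1$, the next iterate and all later ones equal $w^*$. Otherwise some $S_{ii}(w^*)$ is negative and ML fails. Finally,
\[
\PP\big(\max_iq_i<1\big)=\E\big[(1-\Phi(-1/\nu))^n\big]=P_n+o(1).
\]
For the last equality, note that $\Phi(-1/\nu)/\Phi(-\sqrt\rho)\to1$ when $\rho\le3\log n$, and that both sides tend to one when $\rho>3\log n$. \qed

\end{document}
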